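# Euclidean Dimension of Hierarchical Bipartite Data under Free Main Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyperbolic latent spaces are recommended for hierarchical data because a Euclidean ball has too little room for a branching tree. With free row and column effects, however, a bipartite likelihood sees distances only up to an additive matrix. We ask how many Euclidean dimensions a hierarchy needs in this sense. The answer is governed by the spine number $\omega$ of the tree, a leaf version of pathwidth. The least dimension permitting arbitrarily accurate approximation lies between $2\omega-3$ and $2\omega+1$. It equals $2\omega+1$ when $\omega\ge2$ and the leaves come in sibling groups of at least eleven. Every tree with $K$ leaves therefore needs fewer than $2\log_3K+2$ dimensions, whereas a bilinear model needs $K-1$. The saving requires large parameters: over a wide range of dimensions $p$, the best error within radius $R$ decays as $R^{-\Theta(p/K)}$. The same least dimension is the threshold above which no test can distinguish a hierarchy from the unrestricted Euclidean model.

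## 1 Introduction

A binary array $Y\in\{0,1\}^{n\times m}$ records which row objects interact with which column objects. Suppose both kinds of object are attached to the leaves of one tree, and interaction becomes more likely as their common ancestor becomes deeper. The usual advice is to model such data in hyperbolic space, whose volume growth matches that of a tree.

You (2026) develops this advice into the HELPI model and shows that free main effects leave only the doubly centered distance matrix identified. In that paper's simulations from balanced trees, a Euclidean distance model nevertheless has the best average performance. This suggests a question. Does the volume obstruction survive the removal of main effects, and if it does not, what replaces it?

A small example shows that something changes. Take a star with any number of leaves, and for large $M$ place its rows and columns in the plane at
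$$z_i=(M^i,\sqrt{2M^i}),\qquad w_j=(-M^j,\sqrt{2M^j}).$$
Expanding the square root gives
$$\|z_i-w_j\|=M^i+M^j+1-\mathbf 1\{i=j\}+O(M^{-1/2}).$$
The first three terms are additive, and the fourth is minus the common-ancestor matrix of the star. The configuration is a slight perturbation of the ordered single-branch collapse of You (2026, Proposition 4.2), at which the interaction vanishes. Different leaves are distinguished by their orders of magnitude along one axis.

We determine how far this mechanism extends. Orders of magnitude are linearly ordered, so it can follow one path of the tree at a time. Each further layer of paths costs two dimensions. Our main theorem shows that no Euclidean configuration improves on this count by more than four, and a second theorem gives the exact dimension for a large class of trees. We then determine, up to absolute constants in the exponent, how the error decreases with the permitted radius.

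Section 2 reviews earlier work and defines the spine number. Section 3 sets up the approximation problem. Sections 4 and 5 state the results, Section 6 gives examples, and Section 7 concludes. The supplementary material contains all proofs.

## 2 Background

### 2.1 Related work

Latent distance and bilinear models go back to Hoff et al. (2002) and Hoff (2005). Jeon et al. (2021) use the bipartite Euclidean distance model with row and column effects studied here. You (2026) compares models of these types with HELPI empirically but does not study their approximation power.

Without main effects, Euclidean embeddings of trees are well understood. Distortion is unavoidable even in Hilbert space (Bourgain, 1986), and in fixed dimension it can grow polynomially in the number of leaves (Gupta, 2000). Rawal and Vishwanath (2026) turn the volume obstruction into learning lower bounds for Euclidean representations of bounded radius. In contrast, a suitable multiple of any finite tree metric embeds in the hyperbolic plane with distortion arbitrarily close to one (Sarkar, 2011). Sala et al. (2018) analyze the precision this requires.

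Low-dimensional representations of hierarchies are known for other targets. Trees embed isometrically in $\ell_\infty$ of logarithmic dimension (Linial et al., 1995), and Gokhale et al. (2026) relate the dimension of reachability embeddings to treewidth. Our target consists of numerical Euclidean distances modulo additive matrices, in a dimension that does not depend on the tolerance. We know of no earlier dimension bounds for this problem.

Several ingredients are classical. The three-branch argument for trees is due to Parsons (1978); see Ellis et al. (1994) for pathwidth. The factorization of Green functions along a path goes back to Gantmacher and Krein (2002). Approximating block semiseparable matrices with a single pair of generators appears in Vandebril et al. (2005). The lift in Section S3 is that of Lie sphere geometry, and our construction perturbs the focal parabolas of a Dupin cyclide (Cecil, 2008). Beckermann and Townsend (2017) give a related tradeoff between numerical rank and node range for Cauchy-like matrices.

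### 2.2 Rooted hierarchy and spine number

Let $T$ be a finite tree with positive edge lengths and leaves $1,\dots,K$, where $K\ge3$. For a root vertex $o$, the depth of the lowest common ancestor is the Gromov product
$$L_{ij}=(i\mid j)_o=\tfrac12\{d_T(o,i)+d_T(o,j)-d_T(i,j)\}.$$
Changing the root changes $L$ by an additive matrix, meaning one of the form $(\alpha_i+\beta_j)$.

A subtree is a connected subgraph, a path may be a single vertex, and "leaf" always means a leaf of $T$. Set $\omega(U)=0$ if the subtree $U$ contains at most one leaf. Otherwise set
$$\omega(U)=1+\min_{P}\ \max_{U'}\ \omega(U'),$$
where $P$ ranges over paths in $U$, $U'$ ranges over components of $U-P$, and an empty maximum is zero.

We call $\omega=\omega(T)$ the *spine number*. It counts the rounds needed to separate all leaves when each round deletes one path from each remaining component. Stars and caterpillars have $\omega=1$.

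## 3 Model and approximation error

Assign row $i$ to leaf $r(i)$ and column $j$ to leaf $c(j)$. Under the hierarchical model, responses are independent Bernoulli variables with probabilities
$$P^0_{ij}=H\{\alpha_i^0+\beta_j^0+\lambda L_{r(i)c(j)}\},\qquad\lambda>0,$$
where $H$ is the logistic or standard normal distribution function. The Euclidean model $\mathcal E_p$ consists of all arrays
$$P_{ij}=H(\alpha_i+\beta_j-\|z_i-w_j\|),\qquad z_i,w_j\in\mathbb R^p.$$
A distance coefficient is absorbed into the positions.

The comparison reduces to one row and one column per leaf. Define
$$e_T(p,R)=\inf\ \max_{i,j\le K}\big|\alpha_i+\beta_j-\|z_i-w_j\|-L_{ij}\big|,$$
where the infimum is over $\alpha,\beta\in\mathbb R^K$ and positions in $\mathbb R^p$ of norm at most $R$. This quantity does not depend on the root. The *Euclidean dimension* of the hierarchy is
$$p_{\rm E}(T)=\min\{p\ge1:e_T(p,\infty)=0\}.$$

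Two benchmarks are immediate. With an internal root, $L$ is positive definite, so its doubly centered version has rank $K-1$. A bilinear interaction therefore needs rank $K-1$ for arbitrary accuracy. By Sarkar's theorem, a hyperbolic interaction with unrestricted depth needs at most two dimensions.

## 4 Dimension and hierarchical interpretation

The example in the introduction extends to every hierarchy with a single spine.

**Proposition 4.1 (Planar hierarchies).** *Always $p_{\rm E}(T)\ge2$. Equality holds if $\omega=1$.*

The plane does not suffice in general, even with unrestricted positions and main effects.

**Theorem 4.1 (Euclidean dimension of a hierarchy).** *For every tree and every choice of positive edge lengths,*
$$2\omega-3\le p_{\rm E}(T)\le2\omega+1.$$

The upper bound is an explicit construction. For the lower bound, we sort the main effects of an arbitrary approximating sequence by order of magnitude. Branching forces many disjoint paths to straddle one magnitude, or many leaves to occupy it. Either event produces a large minor in a matrix of rank at most $p+3$. A finer argument shows that the construction is often optimal.

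**Theorem 4.2 (Exact dimension).** *Suppose $\omega\ge2$ and every leaf shares its neighbor with at least ten other leaves. Then $p_{\rm E}(T)=2\omega+1$.*

These results also determine the worst case for a given number of leaves, up to an additive constant.

**Corollary 4.1 (Size and balanced trees).** *Every tree satisfies $p_{\rm E}(T)<2\log_3K+2$, and complete ternary trees satisfy $p_{\rm E}(T)\ge2\log_3K-3$. The complete $b$-ary tree of depth $d\ge2$ has $\omega=\lceil d/2\rceil$ for $b=2$ and $\omega=d$ for $b\ge3$. For $b\ge11$, its Euclidean dimension is exactly $2d+1$.*

## 5 Radius and statistical consequences

### 5.1 Approximation within a bounded radius

Separating leaves by magnitude requires large coordinates. The next theorem shows that this cost is unavoidable and that additional dimensions reduce it.

**Theorem 5.1 (Dimension-radius tradeoff).** *There are constants $0<c_T,C_T<\infty$ such that, for all $R\ge1$,*
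$$e_T(p,R)\le C_TR^{-p/(120K)}\qquad\text{if }4\omega+2\le p\le K,$$
$$e_T(p,R)\ge c_TR^{-3456(p+3)/K}\qquad\text{if }288(p+3)\le K.$$

In the common range, the least radius achieving error $\varepsilon$ satisfies $\log R\asymp(K/p)\log(1/\varepsilon)$ as $\varepsilon\to0$, with absolute implied constants. Exact representation requires $p>K/288-3$, although arbitrarily accurate approximation requires only logarithmic dimension.

The lower bound also applies when the main effects are bounded and the positions are free. If $|\alpha_i|,|\beta_j|\le B$ and the error is at most one, all cross distances are at most $2B+O_T(1)$. A translation then puts the positions in a ball of radius $4B+O_T(1)$. Under Sarkar's hyperbolic embedding, both the main effects and the product of coefficient and depth stay bounded as the error vanishes.

### 5.2 Testing and misspecification

Let $h_N^2$ be the squared Bernoulli Hellinger distance averaged over the $N=nm$ dyads.

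**Corollary 5.1 (Threshold for Euclidean misspecification).**

*(a) If $p\ge p_{\rm E}(T)$, every level-$a$ test of the null hypothesis $\mathcal E_p$ has power at most $a$ against $P^0$. This holds for all $n,m$ and all leaf assignments.*

*(b) If $p<p_{\rm E}(T)$, each leaf holds $n/K$ rows and $m/K$ columns, and $|\alpha_i^0|,|\beta_j^0|\le B$, then*
$$\inf_{P\in\mathcal E_p}h_N(P,P^0)\ge c>0,$$
*where $c$ does not depend on $n$ or $m$. In particular, no estimator taking values in $\mathcal E_p$ is consistent.*

## 6 Examples

The table evaluates the bounds for the six trees in Simulation 1 of You (2026), with every leaf occupied by both object types.

| Branching | Depth | Leaves | Bilinear rank | $\omega$ | Bounds on $p_{\rm E}$ |
|---|---|---|---|---|---|
| 2 | 3 | 8 | 7 | 2 | 2 to 5 |
| 2 | 4 | 16 | 15 | 2 | 2 to 5 |
| 3 | 3 | 27 | 26 | 3 | 3 to 7 |
| 3 | 4 | 81 | 80 | 4 | 5 to 9 |
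| 4 | 3 | 64 | 63 | 3 | 3 to 7 |
| 4 | 4 | 256 | 255 | 4 | 5 to 9 |

That simulation uses $p=4$, which is provably insufficient for the two trees with $\omega=4$. The table concerns model classes. We do not claim that the reported Euclidean fits used our construction.

## 7 Discussion

Free main effects remove the volume obstruction and leave an obstruction based on nested paths. The number of leaves then governs the required radius, while the spine number governs the required dimension. Hyperbolic geometry retains two advantages: its dimension does not grow with $\omega$, and its main effects stay bounded. Once $p\ge2\omega+1$, evidence from a tree-generated array against the Euclidean model must come from a prior, a penalty, or a bound on the parameters.

For general trees we determine $p_{\rm E}$ only to within four, and we do not know whether it can depend on the edge lengths. The constants in Theorem 5.1 are not optimized. The construction also uses separate row and column positions, so it does not apply directly to undirected networks.

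---

# Supplementary Material

Implied constants may depend on $T$ unless stated otherwise. We write $[x,y]$ for the path between two vertices.

## S1 Tree lemmas

The spine number is monotone under inclusion of subtrees. This follows by induction, intersecting an optimal path with the smaller subtree. The *branches* of $U$ at $x$ are the components of $U-x$.

**Lemma S1.1 (Three branches).** *For $k\ge1$, we have $\omega(U)\ge k+1$ if and only if some vertex of $U$ has three branches of spine number at least $k$.*

*Proof.* A path misses one of any three branches at a vertex, which proves sufficiency.

Call a subtree heavy if its spine number is at least $k$, and suppose no vertex has three heavy branches. If some vertex has none, deleting it gives $\omega(U)\le k$. Otherwise let each vertex select an edge leading into a heavy branch. Some edge is selected twice, so both of its sides are heavy.

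By monotonicity, the edges with two heavy sides form a connected set. No three share a vertex, so they form a path $P$. A heavy component of $U-P$ would be attached by another such edge, which is impossible. Hence $\omega(U)\le k$. ∎

For a nonempty vertex set $V$, take the Laplacian of $T$ with conductances reciprocal to edge lengths and delete the rows and columns in $V$. Let $G^V$ be its inverse, extended by zero. We use the following standard facts.

- $G^{\{o\}}(x,y)=(x\mid y)_o$.
- $G^V$ is block diagonal over the components of $T-V$. Each block has positive entries and depends only on its component.
- For $o\notin V$, the Schur complement formula gives
$$G^{V\cup\{o\}}(x,y)=G^V(x,y)-\frac{G^V(x,o)G^V(o,y)}{G^V(o,o)}.\tag{S1}$$

In particular,
$$G^V(x,y)=\frac{G^V(x,o)G^V(o,y)}{G^V(o,o)}\qquad\text{if }o\in[x,y]\setminus V.\tag{S2}$$

For an oriented path $P$, let $\pi(x)$ be its vertex nearest to $x$. If $o$ is the first vertex of $P$ and $t_x=d_T\{o,\pi(x)\}$, then
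$$(x\mid y)_o=\min(t_x,t_y)+G^P(x,y).\tag{S3}$$

**Lemma S1.2 (Factorization along a path).** *Let $P$ be an oriented path in a component $U$ of $T-V$. There are functions $\phi,\psi$ on $U$ such that*
$$G^V(x,y)-G^{V\cup P}(x,y)=\phi(x)\psi(y)\qquad\text{whenever }\pi(x)\ge\pi(y).$$

*Proof.* Write $G=G^V$, let $e$ be the first vertex of $P$, and put $o=\pi(y)$. Either $y=o$, or deleting $P$ and deleting $o$ leave $y$ in the same component. Thus $G^{V\cup P}(x,y)=G^{V\cup\{o\}}(x,y)$.

By (S1), the difference is $G(x,o)G(o,y)/G(o,o)$. Since $o\in[e,x]$, identity (S2) turns this into $G(e,x)\cdot G\{\pi(y),y\}/G\{e,\pi(y)\}$. ∎

A set $\mathcal C$ of leaves is a *comb* if some path $P$ disjoint from $\mathcal C$ puts its members in distinct components of $T-P$. If $|\mathcal C|\ge2$ and $\mathcal C$ lies in a subtree $U$, we may replace $P$ by $P\cap U$.

**Lemma S1.3 (Joining combs).** *If two branches at a vertex each contain a comb of size at least $k\ge2$, the union of these combs contains a comb of size at least $k+2$.*

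*Proof.* Take each comb's path inside its branch. From the common vertex, walk to the nearest vertex $x$ of that path. Continue to the end on the side of $x$ carrying at least as many comb members as the other side.

Keep the members attached at $x$ or on the chosen side, and one member from the other side if there is one. At least $k/2+1$ members are kept, and the walk separates them. The two walks together form a path. ∎

*Proof of Corollary 4.1, given Theorems 4.1 and 4.2.* Lemma S1.1 gives $K\ge2\cdot3^{\omega-1}$, so $2\omega+1<2\log_3K+2$.

For $b\ge3$, deleting the root and applying Lemma S1.1 at the root give $\omega=d$ by induction. For $b=2$, a leaf-to-leaf path through the root leaves complete trees of depth at most $d-2$. A child of the root has three branches containing complete trees of depth $d-2$. Since depths one and two have spine number one, $\omega=\lceil d/2\rceil$. The remaining claims follow from the two theorems. ∎

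## S2 Constructions

For $s>0$ and $y\ge0$,
$$0\le s+\frac{y}{2s}-\sqrt{s^2+y}\le\frac{y^2}{8s^3}.$$
Hence, for $u_i,v_j>0$, the points $z_i=(\Lambda u_i,\sqrt\Lambda\,x_i)$ and $w_j=(-\Lambda v_j,\sqrt\Lambda\,y_j)$ satisfy
$$\|z_i-w_j\|=\Lambda(u_i+v_j)+\frac{\|x_i-y_j\|^2}{2(u_i+v_j)}+O\!\left(\frac{\|x_i-y_j\|^4}{\Lambda(u_i+v_j)^3}\right).\tag{S4}$$

*Proof of Proposition 4.1.* Suppose $\omega=1$ and choose an optimal path containing no leaf. By (S3), we may write $L_{ij}=\min(t_i,t_j)+\delta_i\mathbf 1\{i=j\}$, with $t_i$ nondecreasing and $\delta_i>0$. Choose $C\ge\max_i\delta_i$ and $k_i>0$ with $2\sqrt{k_i}/(1+k_i)=\delta_i/(C+t_i)$. Put
$$u_i=M^i,\quad v_i=k_iu_i,\quad x_i=\sqrt{2u_i(C+t_i)},\quad y_i=\sqrt{2v_i(C+t_i)}.$$
As $M\to\infty$, the second term of (S4) tends to $C+t_i+t_j-L_{ij}$. Letting $\Lambda\to\infty$ first proves $p_{\rm E}\le2$.

Now suppose approximation were possible on a line. Pass to a subsequence with a fixed column order. The difference of any two rows of the distance matrix is monotone in this order, so the same holds for $L$.

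Three leaves, rooted at their median, give a positive diagonal submatrix of $L$. Monotonicity for any two of its rows forces the third column to lie between the other two. This cannot hold for all three pairs. ∎

**Lemma S2.1 (Realizing a Cauchy-like matrix).** *Let $\Gamma\ge2$, $1\le u_i\le\Gamma$, and $\xi_i,\eta_i\in\mathbb R^r$. Suppose $|t_i|,|\delta_i|,\|\xi_i\|,\|\eta_i\|\le\Gamma$. Then*
$$F_{ij}=\frac{u_it_j+u_jt_i+2\delta_i\sqrt{u_iu_j}+\xi_i^\top\eta_j}{u_i+u_j}$$
*is within $O(1/\Gamma)$ of a Euclidean predictor in $\mathbb R^{r+3}$ of radius at most $2\Gamma^{10}$.*

*Proof.* Let $C=\Gamma^4$ and set
$$x_i=(\rho_i,\ \delta_i\sqrt{2u_i/C},\ \xi_i),\qquad y_j=(0,\ \rho_j',\ \eta_j).$$
Choose $\rho_i,\rho_j'>0$ so that $\|x_i\|^2=\|y_i\|^2=2u_i(C+t_i)$, which the size of $C$ permits. Then $\rho_j'=\sqrt{2Cu_j}\{1+O(\Gamma^{-2})\}$, and
$$\frac{\|x_i-y_j\|^2}{2(u_i+u_j)}=C+t_i+t_j-F_{ij}+O(1/\Gamma).$$
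Apply (S4) with $v=u$ and $\Lambda=\Gamma^9$. The remainder is $O(C^2/\Lambda)=O(1/\Gamma)$, and the radius is at most $\Gamma^{10}+2\Gamma^7$. ∎

**Lemma S2.2 (Upper bound).** *Let $1\le q\le K$ and $h=\lceil K/q\rceil$. Put $p=2\omega+1$ if $q=1$, and $p=2\omega+1+q$ otherwise. Then $e_T(p,R)\le C_TR^{-1/(40h)}$ for $R\ge1$.*

*Proof.* Let $V_k$ be the vertices deleted in the first $k$ rounds of an optimal path deletion. Order the leaves by their projections on the first path, keeping the leaves of each remaining component consecutive. Continue recursively within components. By (S3),
$$L_{ij}=\min(t_i,t_j)+\sum_{k=2}^{\omega}L^{(k)}_{ij}+G^{V_\omega}(i,j),\qquad L^{(k)}=G^{V_{k-1}}-G^{V_k}.$$
Here $t_i$ is nondecreasing and the last term is diagonal. Each $L^{(k)}$ is symmetric and block diagonal, with intervals as blocks. Within a block, Lemma S1.2 gives $L^{(k)}_{ij}=\phi_i\psi_j$ for $i\ge j$.

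Divide the leaves into batches indexed by $\kappa(i)=\lceil i/q\rceil$. For $0<\varepsilon\le1$, set $u_i=\varepsilon^{-4\kappa(i)}$.

Fix $k$, retain the blocks that meet more than one batch, and number them consecutively by $\chi=0,1,\dots$. Each contains its own batch boundary. For leaves in retained blocks, we therefore have $\chi(i)<h$ and
$$|\chi(i)-\chi(j)|\le|\kappa(i)-\kappa(j)|+1.$$
Set $\phi_i=\psi_i=\chi(i)=0$ on the other leaves. The matrix $N_{ij}=\varepsilon^{\chi(i)-\chi(j)}\phi_i\psi_j$ has rank at most one.

If $\kappa(i)>\kappa(j)$, then $N_{ij}=L^{(k)}_{ij}+O(\varepsilon)$ and $(u_j/u_i)N_{ji}=O(\varepsilon^2)$. Consequently,
$$\frac{u_iN_{ij}+u_jN_{ji}}{u_i+u_j}$$
equals $L^{(k)}_{ij}+O(\varepsilon)$ between different batches and is $O(1/\varepsilon)$ within a batch. Its numerator has rank at most two.

Sum these numerators over $k$ to obtain $\xi_i^\top\eta_j$ with $r=2(\omega-1)$, and form $F$ with $\delta=0$. The discrepancy $E=L-F$ is $O(\varepsilon)$ between batches and $O(1/\varepsilon)$ within them.

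If $q=1$, set $\delta_i=E_{ii}$. If $q>1$, append $q$ coordinates as follows. To $\xi_i$, append $2\sqrt{u_i}$ times row $i$ of $E$ restricted to its batch, padded with zeros. To $\eta_j$, append $\sqrt{u_j}$ times the coordinate vector of its place in its batch.

Either correction removes the within-batch discrepancy. Between batches, it changes $F$ by
$$O(1/\varepsilon)\,\frac{\sqrt{u_iu_j}}{u_i+u_j}=O(\varepsilon).$$
Lemma S2.1 now applies with $\Gamma=C\varepsilon^{-4h}$. It gives error $O(\varepsilon)$ and radius $O(\varepsilon^{-40h})$. Bounded values of $R$ are covered by enlarging $C_T$. ∎

## S3 Dimension lower bound

### S3.1 Scales and witnesses

Suppose $e_T(p,\infty)=0$. There is then a sequence of configurations with
$$D_{ij}:=\|z_i-w_j\|=\alpha_i+\beta_j-S_{ij},\qquad S\to L.$$
We suppress the sequence index. A common shift makes $\min_i\alpha_i=0$, and then $D\ge0$ bounds every $\beta_j$ below. Choose a constant $C$ so that
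$$u_i=\alpha_i+C\ge1,\qquad v_j=\beta_j+C\ge1.$$
We may later change the limit of $S$ by a fixed additive matrix, for instance by changing the root. This changes $\alpha,\beta$ by constants, and we keep $u,v$ unchanged.

Pass to a subsequence on which all ratios among $1,u_i,v_j$ converge in $[0,\infty]$. These sequences fall into finitely many classes ordered by magnitude. Choose a representative of each class, and insert the geometric mean between consecutive representatives. Call the resulting sequences *times*.

At time $\tau$, leaf $i$ is *past* if $u_i,v_i=o(\tau)$, *future* if $\tau=o(u_i)$ and $\tau=o(v_i)$, and *present* otherwise. Each leaf is present on a nonempty interval of times, is future before it, and is past after it. Disjoint presence intervals have a time strictly between them.

A *witness* consists of a nonempty time interval $J$, leaf pairs $(a_1,b_1),\dots,(a_g,b_g)$ with $g\ge0$, and a possibly empty comb $\mathcal C$, subject to two conditions.

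1. Throughout $J$, every $a_s$ is past, every $b_s$ is future, and every member of $\mathcal C$ is present.
2. For each $s$, all later pairs and $\mathcal C$ lie in one component of $T-[a_s,b_s]$.

Its *weight* is $2g+|\mathcal C|$. It is *marked* if $J$ is the presence interval of some leaf.

Let $o_s$ be the vertex of $[a_s,b_s]$ adjacent to the component in condition 2, or any interior vertex if no leaves remain. The leaves following pair $s$ lie in one component of $T-\{o_1,\dots,o_s\}$.

### S3.2 Rank of a witness

On $\mathbb R^{p+3}$, define
$$\langle(x,s,f,h),(x',s',f',h')\rangle=x^\top x'-ss'+fh'+f'h,$$
and let $\iota(x,s)=(x,s,1,(s^2-\|x\|^2)/2)$. Then
$$\langle\iota(x,s),\iota(x',s')\rangle=\tfrac12\{(s-s')^2-\|x-x'\|^2\}.$$
With $X_i=\iota(z_i,\alpha_i)$ and $Y_j=\iota(w_j,-\beta_j)$, we obtain
$$Q_{ij}:=\langle X_i,Y_j\rangle=S_{ij}(D_{ij}+S_{ij}/2)=S_{ij}\{u_i+v_j+O(1)\}.\tag{S5}$$

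**Lemma S3.1 (Rank bound).** *Every witness has weight at most $p+3$.*

*Proof.* Fix $\tau\in J$ and restrict all matrices to the witness leaves. Put
$$\sigma_i=\lim\frac{\tau}{\tau+u_i},\qquad\sigma_j'=\lim\frac{\tau}{\tau+v_j},\qquad W_{ij}=(1-\sigma_i)\sigma_j'+\sigma_i(1-\sigma_j').$$
Past leaves have $\sigma=\sigma'=1$, future leaves have $\sigma=\sigma'=0$, and present leaves have $W_{ii}>0$. Multiply row $i$ of $Q$ by $\sqrt\tau/(\tau+u_i)$ and column $j$ by $\sqrt\tau/(\tau+v_j)$. The result is bounded.

First suppose $g=0$. Order the comb along its path. By (S3), we may arrange that $S_{ij}\to(i\mid j)_o-t_j$, which is triangular with positive diagonal. Since $D_{ii}\ge0$ and $D_{ii}=u_i+v_i+O(1)$, the quantity $D_{ii}+S_{ii}/2$ is at least a constant multiple of $u_i+v_i$. Every limit point of the scaled $Q$ is thus triangular with positive diagonal. Hence $|\mathcal C|\le p+3$.

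Now suppose $g\ge1$. A past leaf exists, so $\tau\to\infty$. Root the tree at $o_1$. Append $(0,1,0,0)$ and $(0,0,0,1)$ to the $X$'s, and append $(0,-1,0,0)$ and $(0,0,0,1)$ to the $Y$'s. This shows that
$$\begin{pmatrix}Q&\alpha&\mathbf 1\\ \beta^\top&1&0\\ \mathbf 1^\top&0&0\end{pmatrix}$$
has rank at most $p+3$. Scale the two border rows, and likewise the two border columns, by $\tau^{-1/2}$ and $\tau^{1/2}$. Together with the earlier scaling, this gives the limit
$$\begin{pmatrix}W\circ G^{\{o_1\}}&\mathbf 1-\sigma&\sigma\\(\mathbf 1-\sigma')^\top&0&0\\ \sigma'^\top&0&0\end{pmatrix},$$
where $\circ$ is the entrywise product.

Rows and columns $a_1,b_1$ vanish in the upper left block, and their border parts are the two coordinate vectors. The rank is therefore four plus the rank of $W\circ G^{\{o_1\}}$ on the remaining leaves.

We eliminate the other pairs in order. At step $s$, write $G=G^{\{o_1,\dots,o_{s-1}\}}$ and $(a,b,o)=(a_s,b_s,o_s)$. The block of $W\circ G$ on $\{a,b\}$ has zero diagonal and off-diagonal entries $G_{ab}>0$. Its Schur complement has entries
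$$W_{ij}G_{ij}-(1-\sigma_i)\sigma_j'\frac{G_{ia}G_{bj}}{G_{ab}}-\sigma_i(1-\sigma_j')\frac{G_{ib}G_{aj}}{G_{ab}}.$$
By (S2), both fractions equal $G_{io}G_{oj}/G_{oo}$. By (S1), the Schur complement is $W\circ G^{\{o_1,\dots,o_s\}}$. Each step therefore contributes two to the rank.

What remains is $W\circ G^V$ on $\mathcal C$, where $V=\{o_1,\dots,o_g\}$. If $|\mathcal C|\ge2$, Lemma S1.2 shows that $G^V-\phi\psi^\top$ is triangular on $\mathcal C$ with positive diagonal. Its entrywise product with $W$ is nonsingular, while $W\circ\phi\psi^\top$ has rank at most two. The remaining rank is thus at least $|\mathcal C|-2$, which also holds trivially for smaller combs. Altogether,
$$p+3\ge4+2(g-1)+|\mathcal C|-2.\qquad∎$$

### S3.3 Existence of a witness

**Lemma S3.2 (Witnesses from branching).**

*(a) There is a witness of weight at least $2\omega$.*

*(b) Under the sibling condition of Theorem 4.2, there is a witness of weight at least $2\omega+4$ or a marked witness with $g\ge\omega$.*

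*Proof.* Consider subtrees $U$ obtained by repeatedly deleting a non-leaf vertex and passing to a component. We prove both statements, with $k$ in place of $\omega$ and all witness leaves in $U$, whenever $\omega(U)\ge k\ge1$.

Let $k=1$, so $U$ has two leaves. If their presence intervals meet, they form a comb. Otherwise they form a pair at an intermediate time. This proves (a).

For (b), $U$ contains eleven sibling leaves. If six are present together, they form a comb of weight six. Otherwise repeatedly select the earliest-ending presence interval and discard the at most five intervals containing its endpoint. This yields three disjoint intervals. The outer two leaves form a pair throughout the middle interval, giving a marked witness.

For the induction step, Lemma S1.1 supplies three branches, each with a witness for level $k$. Label them so that $J_1$ starts no later than $J_2$, and $J_3$ ends no earlier than $J_2$.

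Suppose branch 1 has a leaf that is past at the start of $J_2$, and branch 3 has a leaf that is future at its end. Put this pair in front of witness 2. The number of pairs increases by one and the interval is unchanged, as required.

Otherwise, by symmetry, no leaf of branch 1 is past at $\tau=\min J_2$. Witness 1 then has no pairs, so its comb has size at least $2k$ in (a), or $2k+4$ in (b). These leaves were present at $\min J_1\le\tau$ and are not past at $\tau$. They are therefore present at $\tau$.

If witness 2 has a pair, combine that pair with this comb. If it has none, join the two combs by Lemma S1.3. In either case we obtain a witness on $\{\tau\}$ of weight at least $2k+2$ in (a), or $2k+6$ in (b). ∎

*Proof of Theorem 4.1.* Lemma S2.2 with $q=1$ gives the upper bound. Lemmas S3.1 and S3.2(a) give $2\omega\le p_{\rm E}+3$. ∎

## S4 Exact dimension

We keep the notation of Section S3. The additional information comes from the row-row and column-column products.

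**Lemma S4.1 (Marked witnesses).** *A marked witness with $g\ge2$ forces $p\ge2g+1$.*

*Proof.* Let $*$ be the marking leaf. The letters $a,a'$ range over the $a_s$, and $b,b'$ range over the $b_s$. Put
$$s_0=\max_a\max(u_a,v_a),\qquad s_1=\min_b\min(u_b,v_b),\qquad\varepsilon=\sqrt{s_0/s_1}.$$
Both $u_*$ and $v_*$ are of larger order than $s_0$ and of smaller order than $s_1$.

The matrix of double differences
$$N=(L_{a_sb_t}-L_{a_1b_t}-L_{a_sb_1}+L_{a_1b_1})_{s,t=2}^g$$
has entries $G^{\{o_1\}}(a_s,b_t)$. By (S1) and (S2), its successive Gaussian elimination pivots are $G^{\{o_1,\dots,o_{s-1}\}}(a_s,b_s)>0$. Thus $N$ is nonsingular.

*Step 1: Angular estimates.* Put the origin at $w_{a_1}$. For $k$ among the $a$'s, the $b$'s and $*$, write $z_k=r_k\theta_k$. Also write $w_b=-\ell_be_b$, where $\theta_k,e_b$ are unit vectors. Then $r_k=u_k+O(s_0)$ and $\ell_b=v_b+O(s_0)$.

Define $c_{kb}=r_k+\ell_b-D_{kb}\ge0$. The difference $c_{kb}-c_{k'b}$ is a double difference of $D$, so it is bounded. Since $c_{a_1b}\le2r_{a_1}$, the number $c=\max_{k,b}c_{kb}$ is $O(s_0)$. The law of cosines gives
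$$r_k\|\theta_k-e_b\|^2=2c_{kb}\{1+r_k/\ell_b+O(\varepsilon^2)\}.\tag{S6}$$

Taking $k=b_1$ shows that $\|e_b-e_{b'}\|=O(\sqrt{c/s_1})$. Taking $k=a$ then gives $|\sqrt{c_{ab}}-\sqrt{c_{ab'}}|=O(\sqrt c\,\varepsilon)$, so $c_{ab}-c_{ab'}=O(c\varepsilon)$. The double differences of $(c_{ab})$ converge to $N\ne0$. Consequently,
$$1/c=O(\varepsilon).\tag{S7}$$

Let $e=e_b$ for a column attaining the maximum $c$. In that column, $c_{kb}=c\{1+O(\varepsilon)\}$ for every $k$. By (S6),
$$r_a\|\theta_a-e\|^2=2c\{1+O(\varepsilon)\},$$
$$r_*\|\theta_*-e\|^2=2c\{1+O(\varepsilon+u_*/s_1)\},\qquad\|\theta_b-e\|^2=O(c/s_1).$$

*Step 2: Inner products.* Since $r_k-r_l=\alpha_k-\alpha_l+O(1)$,
$$\langle X_k,X_l\rangle=-\tfrac12r_kr_l\|\theta_k-\theta_l\|^2+O(u_k+u_l).$$
Write $\bar X_b=X_b/u_b$ and $\bar Y_b=Y_b/v_b$. Step 1 and the triangle inequality give
$$\langle X_a,X_{a'}\rangle=O(cs_0),\qquad\langle\bar X_b,\bar X_{b'}\rangle=O(c/s_1),\qquad\langle X_a,\bar X_b\rangle=-c\{1+O(\varepsilon)\},$$
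$$\langle X_*,X_a\rangle=-cu_*\{1+O(\sqrt{s_0/u_*})\},\qquad\langle X_*,\bar X_b\rangle=-c\{1+O(\sqrt{u_*/s_1})\}.$$
Set $\Xi=(X_*-X_{a_1}-u_*\bar X_{b_1})/\sqrt{u_*}$. Each $X_k$ has zero square, so
$$\langle\Xi,\Xi\rangle=2c\{1+o(1)\},\qquad\langle\Xi,X_a\rangle=O(c\sqrt{s_0}),\qquad\langle\Xi,\bar X_b\rangle=O(c/\sqrt{s_1}).$$

Exchanging rows and columns gives a number $c'$ satisfying (S7) and a vector $\Upsilon$ with the corresponding estimates. By (S5),
$$\langle\Xi,Y_a\rangle=O(\sqrt{u_*}),\qquad\langle\Xi,\bar Y_b\rangle=O(1/\sqrt{u_*}),\qquad\langle\Xi,\Upsilon\rangle=O\!\left(\frac{u_*+v_*}{\sqrt{u_*v_*}}\right),$$
and symmetrically for $\Upsilon$ against the $X$'s.

*Step 3: A nonsingular matrix.* Put $\tau=(s_0s_1u_*v_*)^{1/4}$ and
$$\mu^2=\max\left(\frac{s_0}\tau,\frac\tau{s_1}\right),\qquad\nu^2=\max\left(\frac{u_*}\tau,\frac{v_*}\tau,\frac\tau{u_*},\frac\tau{v_*}\right).$$
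Each product of a term in $\mu^2$ with a term in $\nu^2$ tends to zero. For example, $s_0u_*/\tau^2=\{(s_0/v_*)(u_*/s_1)\}^{1/2}$. Thus $\mu\nu\to0$ and $\nu\ge1$. Since $\mu^2\ge\varepsilon$, (S7) gives $\nu^2/c\to0$ and $\nu^2/c'\to0$.

Define $\hat X_a=X_a/\sqrt\tau$ and $\hat X_b=\sqrt\tau\,\bar X_b$, and define $\hat Y$ likewise. Step 2 gives $\langle\Xi,\hat X\rangle=O(c\mu)$ and $\langle\Xi,\hat Y\rangle=O(\nu)$, with symmetric bounds for $\Upsilon$.

Let $\Delta X$ list the $2(g-1)$ vectors $\hat X_{a_s}-\hat X_{a_1}$ and $\hat X_{b_s}-\hat X_{b_1}$ for $s\ge2$, and define $\Delta Y$ likewise. Form the matrix of products between the list
$$(\Xi/\nu,\hat X_{a_1},\hat X_{b_1}),\qquad\Delta X,\qquad(\nu\Upsilon,\hat Y_{a_1},\hat Y_{b_1})/c'$$
and the list
$$(\nu\Xi,\hat X_{a_1},\hat X_{b_1})/c,\qquad\Delta Y,\qquad(\Upsilon/\nu,\hat Y_{a_1},\hat Y_{b_1}).$$

The blocks above the diagonal are bounded. Blocks $(2,1)$ and $(3,2)$ are $O(\mu\nu+\mu^2+\varepsilon)$, and block $(3,1)$ is $O\{\nu^4/(cc')\}$. All three tend to zero. The outer diagonal blocks and the middle diagonal block tend, respectively, to
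$$\begin{pmatrix}2&0&0\\0&0&-1\\0&-1&0\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}0&N\\N^\top&0\end{pmatrix}.$$
The matrix is therefore eventually nonsingular. It has order $2g+4$ and rank at most $p+3$. ∎

*Proof of Theorem 4.2.* Apply Lemma S3.2(b) with $p=p_{\rm E}(T)$. In its first case, Lemma S3.1 gives $p\ge2\omega+1$. In its second case, Lemma S4.1 gives the same bound. Theorem 4.1 gives the reverse inequality. ∎

## S5 Radius and testing proofs

Fix an internal root.

**Lemma S5.1 (Separated groups).** *Any $288r$ leaves contain $r$ disjoint groups of six with the following properties. Within each group, there are numbers $t_1\le\dots\le t_6$ such that $L_{ij}=\min(t_i,t_j)$ for $i\ne j$, and $L_{ii}-t_i$ is at least the shortest edge length. For $j$ in another group, the vector $(L_{ij})_i$ is constant or equals $t$.*

*Proof.* Take the rooted tree spanned by these leaves. Suppress vertices with one child, and make the tree binary by inserting internal edges of length zero. Call a vertex big if it has more than sixteen descendant leaves, and small otherwise.

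A big vertex starts a descending path of five internal vertices. Choose one leaf beside each of the first four, and one below each child of the fifth. If there are $r$ minimal big vertices, this gives $r$ groups in disjoint descendant subtrees, and all the outside vectors are constant.

Otherwise there are fewer than $r$ minimal big vertices. The vertices with exactly one big child then form fewer than $2r$ descending chains. There are at least $18r$ maximal small subtrees. Each minimal big vertex carries two of them and each chain vertex carries one, so the chains have at least $16r$ vertices.

Discarding at most five vertices per chain leaves at least $r$ runs of six consecutive vertices. In each run, choose one leaf from each attached small subtree, and let $t_i$ be its attachment depth. A leaf from another group lies below the whole run or outside the subtree of its first vertex. These cases give the vector $t$ and a constant vector, respectively. ∎

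*Proof of Theorem 5.1.* For the upper bound, use Lemma S2.2 with $q=p-2\omega-1\ge p/2$. Then $h\le3K/p$.

For the lower bound, put $r=p+3$. Consider a configuration of radius at most $R$ whose error $\varepsilon$ is below a small constant depending on $T$. Write $D_{ij}=\|z_i-w_j\|$ and $\bar D_{ij}=\alpha_i+\beta_j-L_{ij}$.

The numbers $1+D_{ii}$ lie in $[1,2R+1]$. Sort them and take consecutive sets of size $288r$. One set lies in an interval $[s,s\Delta]$ with $s\ge1$ and
$$\Delta=(2R+1)^{1/\lfloor K/(288r)\rfloor}\le(3R)^{576r/K}.$$
On this set, $D_{ij}\le D_{ij}+D_{ji}=D_{ii}+D_{jj}+O(1)$, so all cross distances are $O(s\Delta)$. Apply Lemma S5.1 and restrict all matrices to the union of its groups.

For each group, choose a unit vector $\zeta\in\mathbb R^6$ orthogonal to
$$\mathbf 1,\quad\alpha,\quad\alpha^2,\quad\alpha-t,\quad(\alpha-t)^2,$$
where squares are entrywise. Extend $\zeta$ by zero. Then $\zeta^\top(\bar D\circ\bar D)$ vanishes on the columns of every other group.

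Within the group, put $S'_{ij}=L_{ij}-t_j$. Then
$$\bar D_{ij}^2=(\alpha_i+\beta_j-t_j)^2-B_{ij},\qquad B_{ij}=S'_{ij}(2\bar D_{ij}+S'_{ij}),$$
and $\zeta$ annihilates the first term. The $6\times6$ matrix $B$ is triangular. Since $\varepsilon$ is small, its diagonal entries are at least $cs$, and all its entries are $O(s\Delta)$. Back substitution gives $\|B^{-1}\|=O(\Delta^5/s)$. Hence $\|\zeta^\top B\|\ge c's\Delta^{-5}$.

Let $Z$ have these $r$ vectors as columns. The rows of $Z^\top(\bar D\circ\bar D)$ have disjoint supports, so its $r$th singular value is at least $c's\Delta^{-5}$. On the other hand, $D\circ D$ has rank at most $p+2<r$ and differs from $\bar D\circ\bar D$ by $O(\varepsilon s\Delta)$ in norm. Therefore
$$\varepsilon\ge c''\Delta^{-6}\ge c_TR^{-3456r/K}.\qquad∎$$

*Proof of Corollary 5.1.* For (a), multiply an approximating configuration by $\lambda$, give each object the position of its leaf, and add the true main effects. This produces members of $\mathcal E_p$ converging to $P^0$. The rejection probability of any test is continuous in the probability array, so it is at most $a$ at $P^0$.

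For (b), fix $P\in\mathcal E_p$ and choose one row and one column uniformly from each leaf, independently. On the resulting $K\times K$ subarray, some predictor differs from the truth by at least $\lambda e_T(p,\infty)>0$. The true predictors are bounded and $H$ is continuous and strictly increasing. That dyad therefore has squared Hellinger distance at least a fixed $c_0>0$. Averaging over the choice gives $K^2h_N^2(P,P^0)\ge c_0$. ∎
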